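\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\cost}{cost}

\title{Polynomial Threshold Functions on the Hypercube\\ Admit an Agnostic Approximation Scheme}
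\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning of polynomial threshold functions (PTFs) under the uniform distribution on $\{\pm1\}^n$. For every constant degree and every constant $\alpha>0$, we give a $\poly(n/\eps)$-time algorithm with error $(1+\alpha)\opt+\eps$. The guarantee extends to arbitrary Boolean functions of a constant number of PTFs, and to all marginals whose density with respect to the uniform or the Gaussian distribution is polynomially bounded. The best previous polynomial-time guarantees were $\widetilde O(\opt)$ for a single halfspace on the hypercube, and $O(\opt^{1-c})$ for a single PTF under the Gaussian.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Arbitrary errors in the training labels make even simple concept classes hard to learn. This paper concerns thresholds of low-degree polynomials. We show that, on the Boolean hypercube, their optimal error can be matched in polynomial time up to any constant factor greater than one.

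A degree-$k$ PTF is a function $\sign(p(x))$, where $p$ is a real polynomial of degree at most $k$ and $\sign(0)=1$. The case $k=1$ gives halfspaces. Let $\C_{k,K}$ be the class of functions $g(f_1,\dots,f_K)$, where the $f_i$ are degree-$k$ PTFs and $g:\{\pm1\}^K\to\{\pm1\}$ is arbitrary. With adversarial labels, even halfspaces are hard to learn weakly when the marginal is unrestricted~\cite{Dan16}. We therefore work in the following model.

\begin{definition}[Agnostic learning under smooth marginals]
A distribution $\nu$ is \emph{$\sigma$-smooth} with respect to $\mu$ if $\nu(A)\le\mu(A)/\sigma$ for all events $A$. The learner receives independent examples $(x,y)\sim\D$, where the $x$-marginal is unknown and $\sigma$-smooth, and the labels $y\in\{\pm1\}$ are unrestricted. It must output a hypothesis $h$ whose error $\err(h)=\pr[h(x)\ne y]$ competes with $\opt=\inf_{f\in\C_{k,K}}\err(f)$.
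\end{definition}

The usual distribution-specific model is the case $\sigma=1$. There, polynomial regression~\cite{KKMS08} reaches error $\opt+\eps$ in time $n^{\poly(1/\eps)}$. Statistical query and cryptographic lower bounds indicate that this dependence on $\eps$ is necessary, already for Gaussian halfspaces~\cite{DKPZ21,DKR23}. The main question is thus which multiple of $\opt$ can be reached in time $\poly(n/\eps)$.

For homogeneous halfspaces under log-concave marginals, localization gives $O(\opt)+\eps$~\cite{ABL17}. Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20} obtained this bound by non-convex SGD, under conditions on two-dimensional densities. They also proved that convex surrogates cannot obtain it. These algorithms focus on a band around the current decision boundary, and need the distribution in the band to remain anti-concentrated. This fails on the hypercube, and it fails for PTFs of degree two even under the Gaussian. The known guarantees in both settings are weaker (Table~\ref{tab}).

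\subsection{Our Contributions}

Our main result is a polynomial-time approximation scheme that overcomes both obstacles.

\begin{theorem}\label{thm:main}
Fix $k,K\ge1$ and $\alpha\in(0,1)$. Suppose that the marginal of $\D$ is $\sigma$-smooth with respect to the uniform distribution on $\{\pm1\}^n$. There is an algorithm that, given $\sigma$ and $\eps$, uses $\poly(n/(\sigma\eps))$ examples and time, and with probability at least $99\%$ outputs a circuit $h$ with $\err(h)\le(1+\alpha)\opt+\eps$.
\end{theorem}

\begin{corollary}\label{cor:gauss}
The same holds for marginals that are $\sigma$-smooth with respect to $\mathcal N(0,I_n)$.
\end{corollary}

By the lower bounds above, one cannot expect to take $\alpha=0$. Corollary~\ref{cor:gauss} answers, for label noise, the question of~\cite{DKKLZ24} whether Gaussian PTFs can be learned to error $\widetilde O(\opt)$ or $O(\opt)$. To our knowledge, Theorem~\ref{thm:main} is new even without noise. For example, it learns the intersection of two degree-two PTFs under the uniform distribution in time $\poly(n/\eps)$.

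The learner is improper. The exponent in its running time is a very large function of $k$, $K$ and $\alpha$, which we do not optimize.

\begin{table}[ht]
\centering\small
\caption{Guarantees under adversarial label noise, with the additive $\eps$ omitted. All running times are $\poly(n/\eps)$, except that of \cite{DKM26}, which is $\poly(n)2^{\mathrm{polylog}(1/\eps)}$.}\label{tab}
\begin{tabular}{llll}
\hline\hline
Class & Marginal & Error & Reference\\
\hline
Homogeneous halfspaces & Isotropic log-concave & $O(\opt)$ & \cite{ABL17,DKTZ20}\\
Homogeneous halfspaces & Sphere, Gaussian & $(1+\alpha)\opt$ & \cite{Dan15,DKKTZ21}\\
Functions of $K$ halfspaces & Log-concave & $(1+\alpha)\opt$ & \cite{DKM26}\\
Halfspaces & Hypercube & $\widetilde O(\opt)$ & \cite{DIM26}\\
PTFs & Gaussian & $O(\opt^{1-c})$ & \cite{DKKLZ24}\\
Functions of $K$ PTFs & Hypercube, Gaussian & $(1+\alpha)\opt$ & This paper\\
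\hline
\end{tabular}
\end{table}

\subsection{Overview of Techniques}

By agnostic boosting, it suffices to learn weakly under every smooth marginal. We do this by dividing the unlabeled sample into polynomially many pieces on which the target is close to a polynomial of constant degree. A piece is found by matching moments with a reference distribution that we generate inside a dense set $S$. If the match fails, linear programming duality exhibits a part of $S$ containing almost no data, and we remove it. The task is thus to find, in an arbitrary dense set, a distribution on which $\sign(p)$ is nearly a polynomial, without knowing $p$. There are two obstacles.

The first is that $p$ may have heavy tails on $S$. We sample small cubes whose vertices all lie in $S$. On each cube, $p$ is hypercontractive. If the average of a function over a cube varies much from cube to cube, we split the collection of cubes. A random vertex reveals a constant fraction of the information in each split, but can reveal only a tiny fraction of any information about the cube. Hence splitting stops after polynomially many cells. On a final cell, Lipschitz functions of $p$ are close to polynomials.

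The second obstacle is specific to the sign function. With constant probability, $p$ may be far smaller than its norm. This can be caused by a coordinate, as in $1+x_1+10^{-n}q(x)$, or by the structure of $S$, and the two causes look alike on a small cube. We separate them by local correction. For most small blocks of coordinates, $O(\log(n/\mu(S)))$ bits about $x$, chosen without reference to $p$, allow us to predict $p(x)$ without reading the block. Correcting these predictions over a cube makes large errors very rare. After fixing a constant number of coordinates, we can cover all the others by such blocks. Then $p$ has small block influences, and the invariance principle gives anti-concentration.

\subsection{Related Work}

For halfspaces on the hypercube, \cite{CKSV26} obtained error $\opt^{\Omega(1)}$ in polynomial time, and \cite{DIM26} improved this to $\widetilde O(\opt)$. For Gaussian PTFs, \cite{DKS18} obtained $\widetilde O(\opt^{1/(k+1)})$, and \cite{DKKLZ24} obtained $O(\opt^{1-c})$ for every $c>0$ by partitioning low-margin regions. These four works also allow corrupted points, which we do not. For PTFs on the hypercube, \cite{DK19} gave dimension-independent guarantees with a much weaker dependence on the noise rate.

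Our overall plan, smooth boosting combined with a partition into pieces with matching moments, follows Diakonikolas, Kane and Ma~\cite{DKM26}. That work and \cite{DIKM26} obtain the factor $1+\alpha$ under continuous marginals, for functions of a bounded number of linear forms. A PTF need not be such a function.

Several of our tools adapt known ideas. The cubes come from the random hashing used by Peres~\cite{Per04}, and the grids from the cube measures of Gowers and Host--Kra~\cite{HK05}. The splitting argument resembles global correlation rounding~\cite{BRS11}. It uses outlier removal as in~\cite{DV04}, and a comparison of dependence measures of the type in~\cite{BB85}. Polynomials that sandwich PTFs under the unconditioned measure are due to Kane~\cite{Kan17}. The passage from a distinguisher to a learner is that of~\cite{KL18}, and the boosting argument is that of~\cite{KK09,Fel10}.

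\section{Preliminaries and Notation}

Write $\X=\{\pm1\}^n$ and let $\mu$ be uniform on $\X$. We use $|\cdot|$ for the Euclidean norm, and identify a polynomial on $\X$ with its vector of multilinear coefficients. For a function $q$ on a finite set, $\|q\|_a$ is its $L^a$ norm under the uniform measure, and $\|q\|=\|q\|_2$. On a product set, $\Inf_i(q)=\frac12\E(q(\omega)-q(\omega'))^2$, where $\omega'$ resamples coordinate $i$ of $\omega$. Entropies are in nats. The degree of $\poly(\cdot)$ may depend on any parameter declared constant.

Let $P$ be uniform on a set of size $2^{O(n)}$, and let $\Lambda\ge n$. A distribution $\pi$ is \emph{$\Lambda$-explicit} if $\pi\propto fP$ for a given circuit $f$ with values in $[0,1]$ and $\E_Pf\ge1/\Lambda$. Then $\KL(\pi\|P)\le\ln\Lambda$, and we can sample $\pi$ by rejection. \emph{Efficient} means polynomial time in the stated parameters and the sizes of the input circuits. Bounds on masses, densities and numbers of cells never depend on circuit sizes. We estimate bounded expectations to inverse polynomial accuracy by sampling. The probability that any estimate fails can be made exponentially small, and we ignore it.

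\begin{fact}[Bonami; see \cite{OD14}]\label{f:bon}
If $q$ has degree at most $k$ on $\{\pm1\}^D$ and $a\ge2$, then $\|q\|_a\le(a-1)^{k/2}\|q\|$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.
\end{fact}

\begin{fact}[Reverse hypercontractivity \cite{MORSS06}]\label{f:rev}
If $b,b'$ are uniform $\rho$-correlated strings, $|\rho|<1$, and $0\le f\le1$, then $\E f(b)f(b')\ge(\E f)^{2/(1-|\rho|)}$.
\end{fact}

\begin{fact}[Anti-concentration \cite{MOO10,CW01}]\label{f:moo}
For all $k$ and $\eps\in(0,1)$ there is $\rho>0$ such that for every $r$ there is $\tau>0$ with the following property. If $q:[r]^s\to\R$ is a sum of functions of at most $k$ coordinates, $\|q\|\ge1/2$, and all $\Inf_i(q)\le\tau$, then $\pr[|q|\le2\rho]\le\eps$.
\end{fact}

When $\Var q\le\eps/100$, this is Chebyshev's inequality. Otherwise, the invariance principle compares $q$ with a Gaussian polynomial $p$ of the same norm and degree at most $k$, with Kolmogorov distance tending to zero with $\tau$. The Carbery--Wright inequality states that $\pr[|p|\le t(\E p^2)^{1/2}]=O(kt^{1/k})$.

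\begin{fact}[See \cite{Mur71}]\label{f:int}
For constant $k$, every degree-$k$ PTF on $\X$ equals $\sign(p)$ for some $p$ with coefficients at most $2^{\poly(n)}$ in absolute value and $|p(x)|\ge1$ on $\X$. Also, $m$ affine functions on $\R^d$ have at most $(2m+1)^d$ sign patterns.
\end{fact}

\section{Dense Sets Contain Pieces on Which PTFs Are Nearly Polynomials}

This section proves the following structural result. Its algorithm does not know the PTF $f$.

\begin{proposition}\label{prop}
For every $k$ there is $c>0$ such that the following holds for all constants $\eps>0$ and even $a\ge2$. There are constants $s,T$ and an efficient randomized algorithm whose input is a circuit for a set $S\subseteq\X$ with $\mu(S)\ge1/\Lambda$, and an integer $m$. It chooses a distribution on $S$ with density at most $\Lambda'=\poly(\Lambda)$, and outputs independent samples $x^1,\dots,x^m$ from it. For every $J\subseteq[n]$ with $|J|\le s$, it also outputs a coloring $\ell_J:[m]\to[\Lambda']$.

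For each degree-$k$ PTF $f$, with probability at least $c$ there are a set $J$, a set $G$ of colors, and polynomials $F,Q$ of degree at most $T$ such that
\[
(f-F)^a\le Q\ \text{ on }\X,\qquad |\ell_J^{-1}(G)|\ge2cm,\qquad \sum_{j\in\ell_J^{-1}(G)}Q(x^j)\le\eps m .
\]
\end{proposition}

\subsection{Cubes and Grids}

An \emph{ensemble} is a uniform distribution $P$ on objects $z$ that have \emph{vertices} $z(\omega)\in\X$, indexed by a set $\Omega$ of constant size. For a distribution $\pi$ on these objects, its \emph{vertex law} $\pi_1$ is the law of $x=z(\omega)$, where $z\sim\pi$ and $\omega$ is uniform and independent. For $u:\X\to\R$, put $\bar u(z)=\E_\omega u(z(\omega))$. The ensemble is \emph{$\eta$-contracting} if $\KL(\pi_1\|\mu)\le\eta\KL(\pi\|P)$ for all $\pi$.

A \emph{$D$-cube} is a pair $z=(b,j)\in\X\times\{0,\dots,D\}^n$. Its vertices are $z(\omega)_l=b_l\omega_{j_l}$ for $\omega\in\{\pm1\}^D$, with $\omega_0=1$. If $p$ has degree $k$, then $\omega\mapsto p(z(\omega))$ has degree at most $k$. A cube is determined by $(j,\omega)$ and $x=z(\omega)$, and under $P$ these are independent and uniform.

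\begin{lemma}\label{lem:cube}
A uniform $D$-cube has all its vertices in $S$ with probability at least $\mu(S)^{(D+1)^D}$. The ensemble is $\eta$-contracting if $D+1\ge(2/\eta)e^{1+1/\eta}$.
\end{lemma}
\begin{proof}
Generate $j$ by putting each coordinate in a uniform class $i\in[D]$, and then resetting $j_l$ to $0$ with probability $1/(D+1)$. Fix the classes. On class $i$, the vertex equals one of two strings, according to $\omega_i$. These strings have correlation $-(D-1)/(D+1)$, and different classes are independent. Let $\theta_i$ be the probability that all vertices with $\omega_{i+1}=\dots=\omega_D=1$ lie in $S$. Condition on the strings of all classes except $i$. Fact~\ref{f:rev} and Jensen's inequality give $\theta_i\ge\theta_{i-1}^{D+1}$, and $\theta_0=\mu(S)$.

For the second claim, let $z_l=(b_l,j_l)$. By convexity and the chain rule, $\KL(\pi_1\|\mu)$ is at most the sum over $l$ of the expected divergence of $x_l$ given $(\omega,z_{<l})$. Also, $\KL(\pi\|P)$ is the sum of the expected divergences of $z_l$ given $z_{<l}$. So we may assume $n=1$. Let $\lambda_i=\pi(1,i)+\pi(-1,i)$ and $\beta_i=\pi(1,i)-\pi(-1,i)$. The divergence of a sign from uniform is at most its squared mean. Thus the expected divergence of $x$ given $\omega$ is at most $\sum_i\beta_i^2$. By Pinsker's inequality,
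\[
\KL(\pi\|P)\ge\sum_i\Big(\lambda_i\ln((D+1)\lambda_i)-\lambda_i+\frac1{D+1}\Big)+\sum_i\frac{\beta_i^2}{2\lambda_i},
\]
and every summand is nonnegative. If $\lambda_i\le\eta/2$, the $i$-th summand of the second sum is at least $\beta_i^2/\eta$. Otherwise the $i$-th summand of the first is at least $\lambda_i/\eta\ge\beta_i^2/\eta$.
\end{proof}

Now fix a partition of $[n]$ into a constant number of blocks $B_1,\dots,B_s$, possibly empty. An \emph{$r$-grid} consists of $r$ assignments to each block. For $\omega\in[r]^s$, the vertex $z(\omega)$ uses assignment $\omega_i$ on $B_i$.

\begin{lemma}\label{lem:grid}
The ensemble of $r$-grids is $(1/r)$-contracting. For every distribution $\nu$ on $\X$, there is a distribution $\pi^\nu$ on grids in which each vertex has law $\nu$. Suppose that $\nu$ is $\Lambda$-explicit, or is the vertex law of a $\Lambda$-explicit distribution on cubes. Then, for any $\zeta>0$, we can efficiently construct a $\poly(\Lambda/\zeta)$-explicit distribution within total variation distance $\zeta$ of $\pi^\nu$, with all vertices in the support of $\nu$.
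\end{lemma}
\begin{proof}
The $r$ vertices indexed by $\omega+(i,\dots,i)\bmod r$ are independent under $P$. So their divergences from $\mu$ sum to at most $\KL(\pi\|P)$. Average over $\omega$ and use convexity.

To define $\pi^\nu$, start with $x\sim\nu$. For each block in turn, replace its assignment by $r$ conditionally independent copies, given everything else. Each vertex keeps the law $\nu$.

One such step turns a density proportional to $f(v,b)$ into one proportional to $\prod_{i\le r}f(v,b_i)/F(v)^{r-1}$, where $F(v)=\E_bf(v,b)$. The values $v$ with $F(v)<\zeta\E f$ have mass at most $\zeta$. By Hoeffding's inequality and a union bound, an average over polynomially many fixed samples approximates $F(v)$ within $\zeta^2\E f$ for all $v$. Use this average, truncated below at about $\zeta\E f$, in the denominator. After rescaling, the result is explicit and has error $O(\zeta)$. Each step multiplies earlier errors by at most $2r+1$. The vertex law of an explicit distribution on cubes is approximated by the same averaging, over $(j,\omega)$. Finally, rescale $\zeta$.
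\end{proof}

We will also need to \emph{draw a grid through} a point $x$. Let $f$ define the explicit distribution of Lemma~\ref{lem:grid}. Choose $\omega$ uniformly and set $z(\omega)=x$. Draw $\poly(\Lambda/\zeta)$ uniform \emph{proposals} for the other assignments, each with a uniform threshold in $[0,1]$. Return the first resulting grid on which $f$ exceeds the threshold, or $\bot$ if there is none. The proposals do not depend on $x$. If $x\sim\nu$, the resulting pair $(z,\omega)$ is within distance $O(\zeta)$ of $\pi^\nu$ times the uniform distribution.

\subsection{Making Local Averages Concentrate}

\begin{lemma}\label{lem:bits}
Let $U,V$ have mean zero, variance at most $1$ and absolute value at most $M$, and let $\Cov(U,V)\ge\kappa>0$. There are indicators $A=\mathbf 1\{U>u\}$ and $A'=\mathbf 1\{V>v\}$ with
\[
\Cov(A,A')\ge\kappa/(8M^2)\quad\text{and}\quad\Cov(A,A')\ge(\kappa^2/400)\max(\Var A,\Var A').
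\]
Moreover, any nonconstant bits with $\Cov(A,A')\ge\theta\max(\Var A,\Var A')$, where $\theta>0$, satisfy $I(A;A')\ge\theta^3H(A')/8$.
\end{lemma}
\begin{proof}
Hoeffding's identity says that $\Cov(U,V)$ is the integral of $\Cov(A,A')$ over $(u,v)\in[-M,M]^2$. Pairs violating the first inequality contribute at most $\kappa/2$. Put $f(u)=\Var A$, $g(v)=\Var A'$ and $\theta_0=\kappa^2/400$. Always $\Cov(A,A')\le\min(f,g)$. So a pair violating the second inequality has covariance at most $\min(\theta_0f,g)+\min(f,\theta_0g)$. Since $f(u)\le\pr[|U|\ge|u|]$, we have $\iint\min(f(u),f(u'))\le4\E U^2\le4$, and likewise for $g$. Cauchy--Schwarz, applied to the measures of level sets, gives $\iint\min(\theta_0f(u),g(v))\le4\sqrt{\theta_0}$. These pairs therefore contribute at most $8\sqrt{\theta_0}=0.4\kappa$. Some pair must satisfy both inequalities.

For the last claim, complement both bits if needed so that $q=\pr[A'=1]\le1/2$. Let $b=\E A$ and $b'=\E[A\mid A'=1]$. The covariance is $q(b'-b)$, so the hypothesis gives $b'-b\ge\theta/2$ and $b\le q/\theta$. The binary divergence $d=\KL(b'\|b)$ thus satisfies $d\ge\theta^2/2$ and $d\ge(\theta/2)\ln(\theta/q)-\ln2$. Hence
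$H(A')\le q\ln(e/q)\le q(3+2d)/\theta\le8qd/\theta^3$.
Finally, $I(A;A')\ge qd$.
\end{proof}

Call a polynomial of degree at most $T$ \emph{admissible} if some multiple $u$ of it has $|u|\le2^\Lambda$ and $|u(x)|\ge1$ on $\X$. Below, expectations on a cell refer to $z$ conditioned on that cell, and to its random vertex $x$.

\begin{lemma}[Pinning]\label{lem:pin}
Let $\kappa,\eps\in(0,1)$ and $T$ be constants, and let $P$ be $\eta$-contracting with $\eta=(\kappa/50)^6$. We are given a $\Lambda$-explicit $\pi$, and a sampler of circuits $\Psi$ mapping vertices to the unit ball of $\R^\Lambda$. We can efficiently partition the objects into $\poly(\Lambda)$ cells, given by circuits. Some cells, of total mass at least $1-\eps$, are declared \emph{regular}. Each has mass at least $1/\poly(\Lambda)$ and satisfies the following.
\begin{enumerate}
\item[(a)] For all but an $\eps$ fraction of $\Psi$, every $u=\langle w,\Psi\rangle$ has $\Var\bar u\le\kappa\E u^2+|w|^2/\Lambda$.
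\item[(b)] Every admissible $u$ has $\Var\bar u\le2\kappa\E u^2$.
\item[(c)] We obtain a map $\phi$ from the vertices of the cell to a unit ball of dimension $\poly(\Lambda)$, such that every admissible $u$ equals $\langle w,\phi\rangle$ with $|w|^2\le R^2\E u^2$, where $R=\poly(\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We grow a decision tree. Each node carries a list $v_1,\dots,v_t$ of polynomials of degree at most $T$, each bounded by $1$ on all vertices at that node. At the root, it is the list of all $N=\poly(\Lambda)$ monomials. Put $\Sigma=\sum_iv_iv_i^\top$ and $|u|_\Sigma^2=u^\top\Sigma^{-1}u$. Then $u=\sum_iw_iv_i$ for some $w$ with $|w|=|u|_\Sigma$. The parameters $\theta,\beta\in(0,1)$ are chosen below. At each node we apply the first applicable rule.

\emph{Stop.} If the estimated mass of the node is below $\theta/2$, it is a \emph{small} leaf. Small leaves have mass at most $\theta$, and nodes that we continue with have mass at least $\theta/4$.

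\emph{Trim.} Look for $v$ with $|v|_\Sigma\ge1$ and $\E v^2+4^{-\Lambda}|v|^2\le\beta$. This is an eigenvalue problem involving the bounded moments $\E v_i(x)v_{i'}(x)$. We either find such a $v$, rounded to polynomially many bits, or conclude that
\begin{equation}\label{eq:bal}
|u|_\Sigma^2\le(2/\beta)(\E u^2+4^{-\Lambda}|u|^2)\quad\text{for all }u.
\end{equation}
In the first case, objects having a vertex with $|v(x)|>1$ go to a \emph{trimmed} leaf. The others go to a child whose list is extended by $v$.

A trim at least doubles $\det\Sigma$, and $1\le\det\Sigma\le(1+t4^\Lambda)^N$. So lists have length at most some $t_0=\poly(\Lambda)$, regardless of $\beta$. Each trim removes conditional mass at most $|\Omega|\beta$. With $\beta=\eps/(2|\Omega|t_0)$, trimmed leaves have total mass at most $\eps/2$. When \eqref{eq:bal} holds, so does (c), with $\phi=(v_1,\dots,v_t)/t_0$ and $R^2=4t_0^2/\beta$.

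\emph{Split.} Let $\gamma=\min(1/\Lambda,\kappa/R^2)$. Let $\Psi$ range over $\phi$ and polynomially many fresh draws from the sampler. Look for a unit $w$ such that $u=\langle w,\Psi\rangle$ has $\Var\bar u\ge\kappa\E u^2+\gamma/2$. An eigenvalue computation finds one whenever one exists with $\gamma$ in place of $\gamma/2$. Since $\Cov(u,\bar u)=\Var\bar u$, Lemma~\ref{lem:bits} applies to $u(x)$ and $\bar u(z)$, centered and divided by $\sqrt{\Var u}$, with $M^2=8/\gamma$. By sampling, we find thresholds satisfying its inequalities up to a factor $2$. Split the node according to $A'(z)$. Both children have conditional mass at least $\kappa\gamma/128$, and at this node
\begin{equation}\label{eq:info}
I(x;A')\ge I(A;A')\ge(\kappa^2/800)^3H(A')/8\ge2\eta H(A').
\end{equation}

If no rule applies, the node is a regular leaf. It satisfies (a) and (c), and the test on $\phi$ gives (b). The tree has depth $\Delta\le\poly(\Lambda)\ln(4/\theta)$ and $O(\Delta/\theta)$ nodes.

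It remains to bound the mass of small leaves. Let $Y$ be the leaf containing $z\sim\pi$. By the chain rule, $H(Y)=H_{\rm split}+H_{\rm trim}$, the contributions of the two kinds of nodes. The term $H_{\rm trim}$ is at most the entropy of the step, if any, at which $z$ enters a trimmed leaf. So $H_{\rm trim}\le\ln(\Delta+1)$. Summing \eqref{eq:info} with the chain rule, and then using contraction,
\[
2\eta H_{\rm split}\le I(x;Y)\le\E\KL((\pi|Y)_1\|\mu)\le\eta\,\E\KL(\pi|Y\,\|P)\le\eta(\ln\Lambda+H(Y)).
\]
Therefore $H(Y)\le\ln\Lambda+2\ln(\Delta+1)$. Small leaves have total mass at most $H(Y)/\ln(1/\theta)$. This is at most $\eps/2$ when $\theta$ is a sufficiently large constant power of $1/(2\Lambda)$.
\end{proof}

\subsection{Covering the Coordinates by Good Blocks}

Let $\delta$ be small, with $1/\delta$ an integer, and let $s=\delta^{-3}$. Couple random sets $B'\subseteq B\subseteq[n]$, independently across coordinates, so that $\pr[l\in B']=\delta^3$ and $\pr[l\in B]=\delta$.

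\begin{lemma}\label{lem:blocks}
Let $0\le g\le1$ satisfy $\E g(B)\ge0.9$, and let $h(B')=\E[g(B)\mid B']$. There is a set $J$ with $|J|\le s$ such that, with probability $1-O(\delta)$, all blocks of a uniformly random partition of $[n]\setminus J$ into $s$ blocks have $h\ge1/2$.
\end{lemma}
\begin{proof}
In the biased Fourier bases of $B$ and $B'$, we have $\hat h(I)=\lambda^{|I|}\hat g(I)$, where $\lambda\le\delta$ is the correlation of the two indicators. Let $J=\{l:\hat g(l)^2>\delta^3\}$, so that $|J|\le s$. Write $h=\E g+h_J+h_1+h_2$. Here $h_J$ and $h_1$ are the linear terms inside and outside $J$, and $h_2$ consists of the higher terms.

We have $\E h_2^2\le\delta^4$. A degree-one character of $B'$ has fourth moment at most $\delta^{-3}$, so $\E h_1^4\le\delta^4(3+\delta^{-3}\sum_{l\notin J}\hat g(l)^4)\le4\delta^4$. The event $B'\cap J=\emptyset$ has probability at least $1/4$, and on it $|h_J|\le\delta\sqrt{2\delta^3}\sqrt s\le2\delta$. Conditioned on this event, $h<1/2$ therefore has probability $O(\delta^4)$. Each of the $s$ blocks has this conditional law, so a union bound finishes the proof.
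\end{proof}

\subsection{Polynomial Approximation on a Cube}

The cube will depend on $x$. We therefore need an approximation to $\psi(q(\omega))$ that is polynomial in the \emph{coefficients} of $q$, with degree independent of $D$.

\begin{lemma}\label{lem:approx}
For all $k$, $a\ge2$, $\eps>0$ and bounded Lipschitz $\psi:\R\to\R$, there are $t,C$ such that the following holds for every $D$. There are polynomials $F_\omega(q),G_\omega(q)$ of degree at most $t$ in the coefficients of a degree-$k$ polynomial $q$ on $\{\pm1\}^D$, such that always $|\psi(q(\omega))-F_\omega(q)|\le G_\omega(q)$. With norms taken over $\omega$, we always have $\|G(q)\|_a\le C(1+\|q\|)^t$, and $\|G(q)\|_a\le\eps$ if $\|q\|\le2$.
\end{lemma}
\begin{proof}
First suppose that the variables are divided into $m$ groups, and that no monomial of $q$ has two variables from one group. Let $V_0=q(\omega)$. For $1\le j\le m$, let $V_j\ge0$ be the root mean square of $q$ over groups $1,\dots,j$, with the other variables fixed as in $\omega$. Set $V_{m+1}=2$. For $j\le m$, each $V_j^2$ is a quadratic form in the coefficients. Fact~\ref{f:bon} gives, for $j\le m$ and $b\ge2$:
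\begin{enumerate}
\item[(i)] $\|V_j\|_b\le b^{k/2}\|q\|$;
\item[(ii)] if $\|q\|\le2$, then given the groups after $j+1$, the $L^b$ norm of $V_j$ is at most $\sqrt b\,V_{j+1}$.
\end{enumerate}
We prove the following by downward induction on $j$. For every bounded continuous $\psi$ and all $a,\eps$, there are polynomials $F,G$ in $V_0,V_1^2,\dots,V_m^2$, not depending on $D$ or on the groups, such that always $|\psi(V_j)-F|\le G$, and $\|G\|_a\le4\eps$ if $\|q\|\le2$. The case $j=m+1$ is trivial.

Let $j\le m$. We may assume $|\psi|\le1$, and that $\psi$ is even if $j\ge1$. By (i), choose $M\ge2$ so that $G_0=\eps+2(V_j^2+V_{j+1}^2)/M^2$ has $\|G_0\|_a\le2\eps$ when $\|q\|\le2$. By Fej\'er's theorem, there is a trigonometric polynomial $\varphi$, even if $\psi$ is, with $|\varphi|\le1$ and $|\psi-\varphi|\le\eps$ on $[-M,M]$. Its Taylor polynomial $S$ of degree $2b-1$ has error at most $E(v)=(C_\varphi v)^{2b}/(2b)!$. Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[-M,M]$, and zero outside $[-2M,2M]$. Evaluating $\chi$ at $V_{j+1}$ and $\psi,S,E$ at $V_j$, we have
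\[
|\psi-\chi S|\le G_0+\chi E .
\]
By (ii), $\|\chi E\|_a\le(2C_\varphi M)^{2b}(2ab)^b/(2b)!$, which is at most $\eps$ for large $b$. Fix such a $b$. By induction, $|\chi-F'|\le G'$ with $\|G'\|_{2a}$ as small as we wish. Take
\[
F=F'S,\qquad G=G_0+(F'+G')E+G'(1+S^2).
\]
Then $|\psi-F|\le G\le G_0+\chi E+G'(2E+1+S^2)$. By H\"older's inequality and (i), the last term can be given norm at most $\eps$. This completes the induction.

For general $q$, divide the variables into $m$ groups at random. Let $q'$ omit the monomials with two variables in one group. Then $\E\|q-q'\|^2\le k^2\|q\|^2/m$. If $\psi$ is $L$-Lipschitz, then $|\psi(q)-\psi(q')|\le\eps+L^2(q-q')^2/\eps$. Apply the case $j=0$ to $q'$, add this bound to $G$, and average $F$ and $G$ over the division. By Fact~\ref{f:bon}, the added term has $L^a$ norm at most $2\eps$ if $\|q\|\le2$ and $m$ is large. The bound for arbitrary $\|q\|$ follows from (i). Rescale $\eps$.
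\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Let $C_0=2\cdot9^k$ and $c=1/(32C_0)$. Choose the other constants in the following order.
\begin{itemize}
\item Take $\eps_1$ small in terms of $k,a,\eps$. Take $r\ge(50/\eps_1)^6$, and take $\rho,\tau$ from Fact~\ref{f:moo} for $k,\eps_1,r$.
\item Take $\delta$ small in terms of these, with $1/\delta$ an integer, and put $s=\delta^{-3}$.
\item Let $\psi_1(v)$ be $v/\rho$ clipped to $[-1,1]$. Let $\psi_2(v)$ be $2-|v|/\rho$ clipped to $[0,1]$. Take $t,C$ from Lemma~\ref{lem:approx} for both functions with accuracy $\eps_1$, and put $T=2akt$.
\item Take $\kappa\le\min(\delta^{13},9^{-T}/4)$ small in terms of all the above. Take $D$ so that $D$-cubes are $(\kappa/50)^6$-contracting.
\end{itemize}
Write $f=\sign(p)$ as in Fact~\ref{f:int}. After increasing $\Lambda$ polynomially, the powers $p^i$ with $ik\le T$ are admissible. The polynomial $p$ is used only in the analysis.

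\paragraph{Step 1: removing heavy tails.}
By Lemma~\ref{lem:cube}, the uniform distribution on cubes with all vertices in $S$ is $\poly(\Lambda)$-explicit. Apply Lemma~\ref{lem:pin} with parameters $\kappa,1/2$ and $\Psi=0$. Take one regular cell $W$, with vertex law $\nu$ and map $\phi$. Scale $p$ so that $\E_\nu p^2=1$. Then $p=\langle w,\phi\rangle$ with $|w|\le R$, so $|p(x)|\le R$ on the support of $\nu$.

For $i\le at$, Fact~\ref{f:bon} on each cube and property (b) give
\[
\E p^{4i}\le9^{ki}\,\E\big(\overline{p^{2i}}\big)^2\le9^{ki}\big((\E p^{2i})^2+2\kappa\E p^{4i}\big).
\]
Thus $\E p^{4i}\le2\cdot9^{ki}(\E p^{2i})^2$. In particular $\E p^4\le C_0$. By repeated doubling of $i$, the moment $\E p^{2at}$ is bounded independently of $\kappa$ and $D$.

Let $z\sim W$, $x=z(\omega)$ and $q=p\circ z$. By (b), $\pr[\|q\|>2]\le\kappa C_0$. Let $F_i,G_i$ be given by Lemma~\ref{lem:approx} for $\psi_i$. By Cauchy--Schwarz and the choice of $\kappa$,
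\[
\E G_i^a\le\eps_1^a+C^a\big(\kappa C_0\,\E(1+\|q\|)^{2at}\big)^{1/2}\le2\eps_1 .
\]
Put $F=F_1$ and $Q=(G_1+F_2+G_2)^a$. For fixed $(j,\omega)$, these are polynomials in $x$ of degree at most $T$. Since $|\sign-\psi_1|\le\psi_2$, we have on all of $\X$
\begin{equation}\label{eq:Q}
(f-F)^a\le Q\le3^a\big(\mathbf 1\{|p(x)|\le2\rho\}+G_1^a+(2G_2)^a\big).
\end{equation}
It remains to find colors on which $|p(x)|\le2\rho$ is rare.

From now on we use Lemma~\ref{lem:grid} with $\zeta$ a sufficiently small constant multiple of $R^{-4}$. The resulting errors affect only probabilities and moments of $p$ of order at most four. They change these by arbitrarily small constants, and we omit them.

\paragraph{Step 2: predicting $p$ without reading a block.}
Let $B$ contain each coordinate with probability $\delta$. Place $B$ at a uniform position among $1/\delta$ blocks, and distribute the other coordinates uniformly over the other blocks. The position of $B$ is independent of the resulting partition. Draw a $2$-grid for $\nu$ through $x$. Let $x^\xi$ be the neighbor of $x$ that uses the other assignment on $B$, or $\bot$ if the draw fails. Here the \emph{seed} $\xi$ consists of $B$ and all the other random choices.

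For fixed $\xi$, the point $x^\xi$ is obtained by overwriting $x_B$ with a string $y_\xi(x)$. The function $y_\xi$ takes only $\poly(\Lambda)$ values, namely those in the proposals and $\bot$. Set $\phi(\bot)=0$, $p(\bot)=0$ and $e_\xi(x)=p(x)-p(x^\xi)$. The influences of a degree-$k$ polynomial sum to at most $k$ times its squared norm, and each vertex of $\pi^\nu$ has law $\nu$. Hence
\begin{equation}\label{eq:e}
\E_\xi\E_\nu e_\xi^2\le4k\delta,\qquad\E_\xi\E_\nu e_\xi^4\le16C_0 .
\end{equation}

\paragraph{Step 3: local correction.}
Apply Lemma~\ref{lem:pin} to the cubes in $W$, with parameters $\kappa,\delta$ and the maps $\Psi_\xi(x)=(\phi(x)-\phi(x^\xi))^{\otimes2}/4$. We have $e_\xi^2=\langle4w\otimes w,\Psi_\xi\rangle$. We take the size parameter of that lemma to be at least $16R^4/\kappa$, so that the additive term in (a) is at most $\kappa$.

Let $W'$ be the cell containing $z\sim W$. Call a seed \emph{light} for $W'$ if
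\[
\pr\big[\overline{e_\xi^2}(z)>2\delta^{3/4}\mid W'\big]\le\delta^{10}.
\]
Let $\xi$ be a fresh seed. By \eqref{eq:e} and (a), with probability $1-O(\delta^{1/4})$ over $(W',\xi)$,
\[
\E[e_\xi^2\mid W']\le\delta^{3/4},\qquad\E[e_\xi^4\mid W']\le1/\delta,\qquad\Var\big(\overline{e_\xi^2}\mid W'\big)\le2\kappa/\delta .
\]
Chebyshev's inequality then shows that $\xi$ is light. So with probability $1-O(\delta^{1/4})$ over $W'$, at least $90\%$ of seeds are light. For such a cell, let $J(W')$ be the set given by Lemma~\ref{lem:blocks} for $g(B)=\pr[\xi\text{ is light}\mid B]$. For other cells, put $J(W')=\emptyset$.

Project the function $\omega'\mapsto p(z(\omega')^\xi)$ orthogonally onto polynomials of degree at most $k$ on $\{\pm1\}^D$. Let $p_\xi$ be the value of this projection at $\omega$. Since $p\circ z$ has degree at most $k$, the difference $p(x)-p_\xi$ is the value at $\omega$ of the projection of $e_\xi\circ z$. That projection has squared norm at most $\overline{e_\xi^2}(z)$. The index $\omega$ is uniform given $z$. So Fact~\ref{f:bon} with exponent $100$ and Markov's inequality give, for light $\xi$ and small $\delta$,
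\begin{equation}\label{eq:corr}
\pr\big[|p(x)-p_\xi|>\delta^{1/4}\mid W'\big]\le\delta^{10}+O_k(\delta^{12.5})\le2\delta^{10}.
\end{equation}
Moreover, once $(j,\omega)$ and the $2^D$ values $y_\xi(z(\omega'))$ are fixed, $p_\xi$ is a function of the coordinates of $x$ outside $B$.

\paragraph{Step 4: the points and their colors.}
The algorithm draws $z\sim W$ and $\omega$, and keeps only $(W',j,\omega)$. Given these, $x$ is uniform on a set $X\subseteq S$ for which we have a circuit. The output points are independent samples from $X$. For any $\theta$, the probability that $\mu(X)<\theta$ is at most $\theta/P(W)$ times the number of cells. So $\mu(X)\ge1/\poly(\Lambda)$ except with probability $\zeta$. If $X$ is too small, the algorithm instead outputs uniform points of $S$, all of one color.

For each $J$ with $|J|\le s$, independently partition $[n]\setminus J$ uniformly into blocks $B_1',\dots,B_s'$. For each block, draw $s$ independent seeds, with $B$ distributed conditionally on $B'=B_i'$. The \emph{first color} of $x\in X$ lists $x_J$ and all the values $y_\xi(z(\omega'))$ for these $s^2$ seeds, where $z$ is the cube determined by $(x,j,\omega)$. It takes $\poly(\Lambda)$ values. Except with probability $\zeta$, the class $X'\subseteq X$ of points with the same first color as $x$ has measure at least $1/\poly(\Lambda)$.

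For each such class, form the $r$-grids of Lemma~\ref{lem:grid} for the uniform distribution on $X'$, with blocks $J,B_1',\dots,B_s'$. Apply Lemma~\ref{lem:pin} with parameters $\eps_1,\eps_1$, the map $\Psi=\phi^{\otimes2}$, and size parameter at least $R^4/\eps_1$. To color $x$, draw a grid through $x$, and record the first color and the cell of the grid. Points for which this fails receive a special color. There are $\poly(\Lambda)$ colors.

\paragraph{Step 5: anti-concentration.}
Consider one output point $x$ and its color for $J=J(W')$. Over all the randomness, $x$ has law $\nu$. Let $\tilde q$ be the restriction of $p$ to its grid, of which $x$ is a uniform vertex. Let $\mathcal L$ be the event that every block $B_i'$ has a seed that is light for $W'$. By Step 3 and Lemma~\ref{lem:blocks}, $\pr[\mathcal L]\ge1-O(\delta^{1/4})-s2^{-s}$.

Fix $W'$, the blocks and the seeds, and suppose $\mathcal L$ holds. The seeds are independent of $(z,\omega)$ given $W'$, so \eqref{eq:corr} applies to a light seed $\xi$ of $B_i'$. On each class $X'$, the function $p_\xi$ does not depend on $B_i'$. Each endpoint of a grid edge in direction $i$ is uniform on $X'$. Hence the difference $d_i$ of $p$ along a random such edge exceeds $2\delta^{1/4}$ in absolute value with probability at most $4\delta^{10}$. Also $\E d_i^4\le16C_0$ over all the randomness. By Cauchy--Schwarz,
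\[
\sum_{i\le s}\E\big[\mathbf 1_{\mathcal L}\,d_i^2\,\mathbf 1\{|d_i|>2\delta^{1/4}\}\big]\le s\sqrt{64C_0\delta^{10}}=O(\delta^2).
\]
Edges with $|d_i|\le2\delta^{1/4}$ contribute at most $2\sqrt\delta$ to $\Inf_i(\tilde q)$. The block $J$ is constant on $X'$. By Markov's inequality, all influences of $\tilde q$ are at most $3\sqrt\delta\le\tau$, except with probability $O(\delta^{1/4})\le\eps_1$.

Let $Z$ be the mean of $\|\tilde q\|^2$ over the grid's cell. Then $\E Z=1$ and $\E Z^2\le C_0$. Let $G$ consist of the colors whose cell is regular and has $Z\ge1/2$. Let $\mathcal G$ be the event that $x$ has such a color. The Paley--Zygmund inequality gives $\pr[\mathcal G]\ge1/(4C_0)-\eps_1\ge4c$. By (a), $\E[\mathbf 1_{\mathcal G}(\|\tilde q\|^2-Z)^2]\le\eps_1(C_0+1)$. Therefore $\pr[\mathcal G,\ \|\tilde q\|<1/2]\le16\eps_1(C_0+1)$. Fact~\ref{f:moo} now gives
\[
\pr[\mathcal G,\ |p(x)|\le2\rho]\le16\eps_1(C_0+1)+2\eps_1 .
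\]
With \eqref{eq:Q}, this yields $\E[Q\mathbf 1_{\mathcal G}]=O_{a,k}(\eps_1)\le c\eps$.

The fraction of output points with a color in $G$ has mean at least $4c$. So it is at least $2c$ with probability at least $2c$. The sum of $Q$ over these points exceeds $\eps m$ with probability at most $c$. Both requirements thus hold with probability at least $c$. \qed

\section{Boosting over the Pieces Gives Error $(1+\alpha)\opt+\eps$}

We now prove Theorem~\ref{thm:main}. Fix $a=2K$ and a constant $\eps_0$, and let $c,s,T$ be given by Proposition~\ref{prop} with accuracy $\eps_0$. Let $x_1,\dots,x_M\in\X$ be data points. For a nonnegative weight vector $v$ on them, with total weight $\|v\|_1=\sum_iv_i$, define
\[
\cost_f(v)=\min_{\deg F\le T}\sum_iv_i(f(x_i)-F(x_i))^a .
\]
Note that $\cost_f(v)\le\|v\|_1$, and that $\sum_b\cost_f(v^b)\le\cost_f(v)$ whenever $\sum_bv^b\le v$.

\begin{lemma}[Covering the data]\label{lem:cover}
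Given weights $w$ with $\|w\|_1\le1$ and $\gamma\in(0,1)$, there is an efficient algorithm that outputs a set $S$ and weight vectors $v^b$, called \emph{bundles}, with $\sum_bv^b\le w$. For each bundle and each $|J|\le s$, it outputs a decomposition $v^b=\sum_\ell v^{b,J,\ell}$ into \emph{pieces}. There are $\poly(n/\gamma)$ pieces, and $S$ belongs to a fixed family of $2^{\poly(n/\gamma)}$ sets. For each degree-$k$ PTF $f$, with probability at least $1-\gamma$:
\begin{enumerate}
\item[(a)] $\mu(S)\le\gamma$, and $w-\sum_bv^b$ has weight at most $\gamma$ outside $S$.
\item[(b)] One can choose a set $J$ for each bundle and mark some of the resulting pieces so that the marked weight is at least $(c^2/2)\sum_b\|v^b\|_1$, and the total $\cost_f$ of the marked pieces is at most $\eps_0/c$ times their weight.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $S=\X$, and proceed in rounds until the estimate of $\mu(S)$ falls below $3\gamma/4$. In a round, run Proposition~\ref{prop} independently $L$ times, with $\Lambda=2n/\gamma$. For each run in turn, look for weights $v$, $v^{J,\ell}\ge0$ and $\lambda\in[0,1/m]^m$ such that
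\[
\sum_\ell v^{J,\ell}=v\le w\ \text{ for all }J,\qquad\sum_j\lambda_j=1-c,\qquad
\sum_iv_i^{J,\ell}u(x_i)=t\sum_{j:\ell_J(j)=\ell}\lambda_ju(x^j).
\]
The last constraint is imposed for all $J$, $\ell$ and monomials $u$ of degree at most $T$. Here $w$ denotes the remaining weights, and $t,L,m$ are chosen below. If this linear program is feasible, subtract $v$ from $w$. If all $L$ programs are feasible, their solutions become bundles, each of weight $(1-c)t$.

Suppose a program is infeasible. Then the moment vectors attainable on its two sides form disjoint polytopes. A separating functional consists of polynomials $u_{J,\ell}$. Put $u^*(x)=\sum_J\max_\ell u_{J,\ell}(x)$. Separation gives
\[
\sum_iw_i\max(u^*(x_i),0)<t\min_\lambda\sum_j\lambda_ju^*(x^j).
\]
Scale so that the minimum is $1$, and let $U=\{u^*\ge1\}$. Then $U$ has remaining data weight at most $t$. It contains at least $cm$ of the points $x^j$, since otherwise $\lambda$ could avoid $U$. We \emph{cut}: replace $S$ by $S\setminus U$, discard the solutions of this round, and start a new round.

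By Fact~\ref{f:int}, applied to the coefficients of the $u_{J,\ell}$, there are $2^{\poly(n/\gamma)}$ possible sets $U$. Take $m=\poly(n/\gamma)$ large enough that their frequencies among the $x^j$ are accurate to $c/2$. Then each cut decreases $\mu(S)$ by at least $c/(2\Lambda')$, so there are at most $2\Lambda'/c$ cuts. This also bounds the family containing $S$. Each cut wastes weight at most $(L+1)t$. Setting $Lt=\gamma c/(4\Lambda')$ gives (a).

The number of rounds is at most $2\Lambda'/c+2/(Lt)=\poly(n/\gamma)$, independently of $L$. We abort if the bound on cuts is exceeded. With $L=\poly(n/\gamma)$, Chernoff's bound shows that in every round at least $cL/2$ runs satisfy the conclusion of Proposition~\ref{prop} for $f$. For such a run, choose its $J$ and mark the pieces with $\ell\in G$. They have weight at least $ct$. Their cost is at most $\eps_0t$, because $(f-F)^a\le Q$ and the moments match. This proves (b).

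We use basic solutions of the linear programs, so the bit length of the common denominator of the weights grows additively. The circuit for $S$ also grows additively. Thus the algorithm is efficient.
\end{proof}

\begin{lemma}[Weak learning]\label{lem:weak}
Fix $\alpha\in(0,1/8]$. If $\D$ has a $\sigma$-smooth marginal and $\E[yf(x)]\ge8\alpha$ for some $f\in\C_{k,K}$, then in time $\poly(n/\sigma)$ we can find, with high probability, a circuit $h:\X\to[-1,1]$ with $\E[yh(x)]\ge1/\poly(n/\sigma)$.
\end{lemma}
\begin{proof}
We first distinguish $M$ examples from $\D$ from $M$ examples with the same marginal and uniformly random labels. Choose $\eps_0$ small in terms of $k,K,\alpha$. Choose $d_0$ with $(1-c^2/2)^{d_0}\le\eps_0$, and put $d=Kd_0$.

Without reading the labels, build a tree of weight vectors of depth $d$. The root gives weight $1/M$ to each point. Nodes at depth $i$ have weight at least $\beta_i$, where $\beta_0=1$. At each of them, apply Lemma~\ref{lem:cover} with $\gamma_i=\alpha\sigma\beta_i/(10d)$. The children are the pieces, for all bundles and all $J$, of weight at least $\beta_{i+1}$. Here $\beta_{i+1}$ is $\gamma_i$ divided by the bound on the number of pieces. The size of the tree and $1/\beta_d$ are $\poly(n/\sigma)$, independently of $M$. Take $M=\poly(n/\sigma)$ sufficiently large. The test accepts if some node $v$ at depth $d$ has
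\begin{equation}\label{eq:test}
\min_{\deg F\le KT}\sum_iv_i|y_i-F(x_i)|\le(1-2\alpha)\|v\|_1 .
\end{equation}
This is checked by linear programming.

Suppose the labels are random. For $\theta$ uniform in $[-1,1]$, we have $|y-F|\ge1-\E_\theta[y\sign(F-\theta)]$. So \eqref{eq:test} requires a degree-$KT$ PTF with correlation $2\alpha$ with the labels under $v$. There are $2^{\poly(n)}$ such PTFs. By Hoeffding's inequality, each has this correlation with probability at most $e^{-2\alpha^2\beta_dM}$. The test thus accepts with probability at most $1/3$.

Now let the examples come from $\D$, and write $f=g(f_1,\dots,f_K)$. With probability at least $0.9$, the empirical correlation of $f$ is at least $7\alpha$, and every set $S$ in the family for depth $i$ has frequency at most $\mu(S)/\sigma+\gamma_i$. We select a subtree by choosing one $J$ for each bundle, from the top down. Devote $d_0$ consecutive levels to each $f_j$. In these levels, apply Lemma~\ref{lem:cover}(b) for $f_j$ at each node that is not yet marked for $f_j$. Descendants of marked nodes stay marked, and use an arbitrary $J$.

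The subtree has at most $1/\beta_i$ nodes at depth $i$, so all its applications of Lemma~\ref{lem:cover} succeed with probability at least $0.9$. A node at depth $i$ loses weight at most $4\gamma_i/\sigma\le\alpha\beta_i/d$ in passing to its children. Hence the selected nodes at depth $d$ have total weight at least $1-\alpha$, and their sum is dominated by the root. For each $j$, their total $\cost_{f_j}$ is at most $\eps_0/c+\eps_0$.

On each of these nodes, substitute the minimizers $F_1,\dots,F_K$ into the multilinear extension of $g$, and call the result $F$. It has degree at most $KT$. Apply H\"older's inequality on the disjoint union of the nodes. Since $a\ge K$, the total weighted sum of $|f-F|$ is $O_K((\eps_0/c)^{1/a})\le\alpha$. The total weighted sum of $|y-f|=1-yf$ is at most $1-7\alpha$. Since $1-6\alpha\le(1-2\alpha)(1-\alpha)$, some node satisfies \eqref{eq:test}. The test accepts with probability at least $2/3$.

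Finally, let $A_i$ be the acceptance probability when the first $i$ labels are genuine and the rest are random. Choose $i\in[M]$ uniformly. Fix the coins and all examples except the $i$-th, drawn as in this hybrid. Let $A(x,y)\in\{0,1\}$ be the outcome when the $i$-th example is $(x,y)$, and put $h(x)=(A(x,1)-A(x,-1))/2$. Given $i$, the expected correlation of $h$ is $A_i-A_{i-1}$. Its average is at least $1/(3M)$. Repeat polynomially many times, and select the best $h$ on fresh examples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain a function $H:\X\to\R$, initially zero. Let $w(t)$ be $1-t$ clipped to $[0,1]$, and define the potential $\Phi(H)=\E\int_{yH(x)}^\infty w(t)\,dt$. Then $\Phi\ge0$ and $\Phi(0)=1/2$. Write $w=w(yH(x))$. If $|h|\le1$ and $\E[wyh]\ge\theta>0$, then $\Phi(H+\theta h)\le\Phi(H)-\theta^2/2$, because $w(\cdot)$ is $1$-Lipschitz.

Let $e=\err(\sign H)$ and $Z=\E w$, and suppose $e>(1+\alpha)\opt+\eps$. Since $w=1$ on mistakes, the function $h=-\sign H$ has $\E[wyh]=2e-Z$. If this is less than $\eps$, then $Z>2(1+\alpha)\opt+\eps$. In that case, reweight $\D$ by $w/Z$. The new distribution has a $\sigma\eps$-smooth marginal and can be sampled by rejection. Under it, the optimal $f$ has correlation at least $1-2\opt/Z\ge\alpha/2$. Lemma~\ref{lem:weak}, with $\alpha/16$ in place of $\alpha$, returns a hypothesis with inverse polynomial correlation.

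So one of these two candidates has $\E[wyh]\ge3\theta$, for a fixed $\theta=1/\poly(n/(\sigma\eps))$. In each iteration we compute both, under a polynomial time limit. We add $\theta h$ to $H$ if a candidate has estimated correlation at least $2\theta$, and otherwise output $\sign H$. There are at most $1/\theta^2$ updates. At termination, $e\le(1+\alpha)\opt+\eps$. Repetition makes the total failure probability less than $1\%$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Map each coordinate $x_i$, by the quantile coupling, to a sum $S_i$ of $m$ uniform signs. Replace $x_i$ by a uniformly permuted string with this sum. The standard Gaussian is mapped to the uniform distribution on $\{\pm1\}^{nm}$, so smoothness is preserved. The Berry--Esseen theorem in $L^1$ gives $\E|x_i-S_i/\sqrt m|=O(1/\sqrt m)$ under the Gaussian.

A degree-$k$ polynomial $p$ of unit Gaussian norm has gradient at most $\poly(nM)$ on $[-M,M]^n$. By the Carbery--Wright inequality, some $m=\poly(n/(\sigma\eps))$ therefore ensures that $p(x)$ and $p(S/\sqrt m)$ have the same sign, except with Gaussian probability $\sigma\eps/K$. The latter is a degree-$k$ polynomial in the new bits. So $\opt$ increases by at most $\eps$, and Theorem~\ref{thm:main} applies. To obtain a deterministic hypothesis, try $O(1/\eps)$ choices of the permutations and keep the best on fresh examples. Rescale $\eps$.
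\end{proof}

\end{document}
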